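\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm,mathtools}

\newcommand{\op}[1]{\prescript{o}{}{#1}}
\newcommand{\pp}[1]{\prescript{p}{}{#1}}
\newcommand{\one}{\mathbbm 1}
\newcommand{\cadlag}{c\`adl\`ag}
\def\reals{\mathbb{R}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\V{{\cal V}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremst​yle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The cost of adaptedness for convex integral functionals of processes of finite $p$-variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how far the interchange rule for convex integral functionals of \cadlag\ processes extends to paths of finite $p$-variation, $1<p<\infty$. For nonnegative optional integrands on $\reals^d$, we give examples where replacing a process by an adapted one, at a relative cost $\beta\le1/2$, multiplies the expected $p$-variation by at least a constant times $d\log(1/\beta)$. We show that a finite factor always suffices and that the lower bound has the right order when $p>2$ and $\beta\le1/d$. It follows that an optional closed convex-valued mapping to $\reals^d$ has an adapted \cadlag\ selection of finite $p$-variation as soon as almost every path has such a selection. This fails in every infinite-dimensional Banach space.
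\end{abstract}

\section{Introduction}

Throughout, $(\Omega,\F,(\F_t),P)$ is a complete stochastic base with the usual hypotheses and a finite horizon $T$. Given a nonnegative optional convex normal integrand $h$ on $\reals^d$ and a nonnegative optional random measure $\mu$ with integrable total mass, we consider
\begin{equation}\label{eq:F}
F(y)=E\int_{[0,T]}h(y)d\mu+\delta_{L^0(D,S)}(y)
\end{equation}
for \cadlag\ processes $y$, adapted or not. Here $S=\cl\dom h$, and the last term is $0$ or $+\infty$ according to whether or not $y$ is almost surely a selection of $S$. Perkki\"o and Trevi\~no-Aguilar \cite{pt18} compute conjugates of such functionals on spaces that contain all bounded adapted \cadlag\ processes. Their interchange rule \cite[Theorem~9]{pt18} works because adaptedness costs nothing: the optional projection of a bounded \cadlag\ process $Y$ is \cadlag\ and satisfies Jensen's inequality $F(\op Y)\le F(Y)$.

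We ask how far this can be pushed towards spaces of more regular paths. For $1<p<\infty$, the {\em $p$-variation} of a path is
\[
v_p(y):=\sup\sum_i|y_{t_i}-y_{t_{i-1}}|^p,
\]
where the norm is euclidean, the supremum is over increasing finite sequences in $\{0-\}\cup[0,T]$, and $y_{0-}:=0$. For $0<\beta\le1/2$, let $K_p(d,\beta)$ be the infimum of the constants $K$ with the following property. For every stochastic base, every $F$ as above and every \cadlag\ process $Y$ with $Ev_p(Y)<\infty$, there is an {\em adapted} \cadlag\ process $y$ with
\begin{equation}\label{eq:K}
F(y)\le(1+\beta)F(Y)\qquad\text{and}\qquad Ev_p(y)\le K\,Ev_p(Y).
\end{equation}

Our main results, Theorems~\ref{thm:jensen} and \ref{thm:main}, show that $K_p(d,\beta)$ is always finite and that
\begin{align*}
K_p(d,\beta)&\ge c\,d\log(1/\beta)\qquad\text{for }p>1,\\
K_p(d,\beta)&\le C\,d\log(d/\beta)\qquad\text{for }p>2,
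\end{align*}
where $c$ and $C$ depend only on $p$. Thus Jensen's inequality, and with it the interchange of expectation and minimization, extends to finite $p$-variation. On the other hand, the error $\beta$ cannot be removed even when $d=1$, and the dependence on $d$ cannot be removed even for pure hard constraints. The two bounds have the same order when $p>2$ and $\beta\le1/d$. For $p<2$, the behavior is different: $K_p(d,\beta)\ge c\,d\beta^{p-2}$, and this has the right order when $d=1$. Two gaps remain. For $p>2$ and fixed $\beta$, our bounds differ by a factor of order $\log d$. For $p=2$, and for $p<2$ with $d\ge2$, we do not have a matching upper bound.

The closest earlier results concern $p=1$ and finite sequences of convex sets. This is the convex body chasing problem of Friedman and Linial \cite{fl93}. That a nonanticipative selection can be within a finite factor of the shortest one, in every dimension, was proved in \cite{blls19}. Factors of order $d$ were obtained in \cite{agtg21,sel20}, and Christianson \cite{chr26} recently proved a linear lower bound in every norm. These works measure a path by its length, which is additive over consecutive time intervals. When $p>1$, a slow large movement can be hidden behind fast small ones, but only by a selection that knows in advance where to go. Our examples exploit this, and we are not aware of an earlier finite bound for $p>1$ in dimensions $d\ge2$. Selections of finite $p$-variation have been constructed from regularity of the mapping itself in, e.g., \cite{bbc18,mm20}, while \cite{pt22} characterizes the deterministic convex-valued mappings that are represented by their \cadlag\ selections. We assume no regularity of $S$ in time.

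Section~\ref{sec:var} gives two inequalities for $p$-variation. Section~\ref{sec:lower} contains the lower bounds. They are based on Faber--Schauder series whose signs are disclosed at the peaks. For $p<2$ we add a device familiar from online lower bounds such as \cite{bcr23}, namely the square root advantage of knowing the outcome of a sequence of coin tosses.

Sections~\ref{sec:cont} and \ref{sec:dim} show that not much worse can happen. In a continuous filtration, we cut time into intervals on which the conditional law of $Y$ is wide in some direction. On each of them, a small change of the conditional law moves $Y$ into a hyperplane with almost no increase in variation. An induction on the dimension that separates wide and thin directions appears for $p=1$ in \cite{blls19}. Section~\ref{sec:main} removes the continuity assumptions, and Section~\ref{sec:app} gives applications to the interchange rule, to adapted selections and to convex body chasing.

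\section{Variation of adapted sequences}\label{sec:var}

From now on, $p\in(1,\infty)$ is fixed, and $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. A {\em raw} process is a jointly measurable process that need not be adapted. Optional and predictable projections are denoted by $\op Y$ and $\pp Y$. We refer to \cite{dm78,dm82} for the general theory of processes and to \cite[Chapter~14]{rw98} for normal integrands.

For a function $x$ on $J\subset\reals$, we denote by $\var(x;J)$ the supremum of $\sum|x_{t_i}-x_{t_{i-1}}|^p$ over increasing finite sequences in $J$. We omit $J$ when it is the whole domain. The function $\var(\cdot;J)^{1/p}$ is a seminorm, and $\var(x;\cdot)$ is superadditive over nonoverlapping intervals. It will be important that the first term in the next lemma has coefficient one.

\begin{lemma}\label{lem:glue}
Let $J$ be the disjoint union of finitely many consecutive intervals $J_k$ and assume that $|x-\bar x|\le o_k$ on $J_k$. Then
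\[
\var(x;J)\le\sum_k\var(x;J_k)+3^{p-1}\Big(\var(\bar x;J)+2\sum_ko_k^p\Big).
\]
\end{lemma}
\begin{proof}
Fix an increasing sequence in $J$. The increments with both endpoints in the same $J_k$ are covered by the first sum. An increment from $s\in J_k$ to $t\in J_l$, $l>k$, is at most $o_k+|\bar x_t-\bar x_s|+o_l$. Each $J_k$ is left at most once and entered at most once.
\end{proof}

An adapted sequence inherits the variation of a raw sequence that is close to it. In the following, closeness is measured by conditional {\em first} moments.

\begin{lemma}\label{lem:typical}
Let $(X_i)_{i=0}^n$ and $(z_i)_{i=0}^n$ be bounded random sequences, $z$ adapted to a filtration $(\G_i)$, and let $\sigma_i:=E[|X_i-z_i|\mid\G_i]$. Then
\[
E\var(z)\le C\,E\Big[\var(X)+|X_0-z_0|^p+\sum_{i=1}^n\sigma_i^p\Big].
\]
\end{lemma}
\begin{proof}
Given $\Lambda>0$, we call $i\ge1$ bad if $|X_i-z_i|>\Lambda\sigma_i$. The other indices, including $0$, are good. We split $\{0,\dots,n\}$ into intervals $J_k$, each consisting of a good index $i_k$ and the bad ones that follow it. With $B_i:=\var(z;\{0,\dots,i\})$, superadditivity gives
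\[
\var(z;J_k)\le b_k:=\sum_{i\in J_k\text{ bad}}(B_i-B_{i-1}).
\]
We apply Lemma~\ref{lem:glue} with $\bar x=X_{i_k}$ on $J_k$ and $o_k=b_k^{1/p}+|X_{i_k}-z_{i_k}|$ to get
\[
B_n\le C_0\Big(\sum_kb_k+\var(X)+|X_0-z_0|^p+\Lambda^p\sum_{i=1}^n\sigma_i^p\Big),
\]
where $C_0$ depends only on $p$. Since $B$ is adapted and $P(i\text{ is bad}\mid\G_i)\le1/\Lambda$, we have $E\sum b_k\le EB_n/\Lambda$. It remains to take $\Lambda=2C_0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, $T=1$. A {\em block of level} $j\ge1$ is a dyadic interval of length $2^{-j}$. We set
\[
r_j:=2^{-j/p}\qquad\text{and}\qquad g_j(t):=\min\{1,2^{j+2}\dist(t,2^{-j}\mathbb Z)\},
\]
so that $g_j$ vanishes at the ends of each block of level $j$ and equals one on its middle half. Let $n$ be odd. In the middle half of each block, we fix $n$ {\em disclosure times}, and we choose all these times distinct. At a disclosure time $t$, an independent symmetric sign $\xi_t$ is observed. The filtration is the usual augmentation of the one generated by the observations, so $\xi_t$ is independent of $\F_{t-}$.

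Let $Z^j$ be equal, on each block of level $j$, to the majority of the $n$ signs of that block. Given unit vectors $u_j$ in a Banach space, we define
\begin{equation}\label{eq:Y}
Y_t:=\sum_jr_jZ^j_tg_j(t)u_j.
\end{equation}
Since $Z^jg_j$ is $2^{j+2}$-Lipschitz and $p>1$,
\begin{equation}\label{eq:holder}
|Y_t-Y_s|\le\sum_jr_j\min\{2,2^{j+2}|t-s|\}\le C|t-s|^{1/p}.
\end{equation}
Thus $v_p(Y)\le C$, however many levels are used.

\begin{theorem}\label{thm:hard}
In each of the following spaces, there is an adapted compact convex-valued mapping $S$ that is \cadlag\ in the Hausdorff metric, has a raw $1/p$-H\"older selection $Y$ with $v_p(Y)\le C$, and has the stated property.
\begin{enumerate}
\item In $\reals^d$, every adapted \cadlag\ selection satisfies $Ev_p(y)\ge d/2$.
\item In any infinite-dimensional Banach space, every adapted \cadlag\ selection satisfies $v_p(y)=\infty$ almost surely.
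\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, we use the levels $j\le d$ and the standard basis $(u_j)$. In the second, we use all levels and a normalized basic sequence $(u_j)$, which exists by \cite[Theorem~1.a.5]{lt77}. The coefficient functionals $u_j^*$ have norms at most some $\Lambda$, with $\Lambda=1$ in the first case. Let $n=1$ and
\[
S_t:=\Big\{\sum_jr_jx_jg_j(t)u_j\ \Big|\ x_j\in I^j_t\Big\},
\]
where, on each block of level $j$, $I^j_t=[-1,1]$ before the disclosure time and $I^j_t=\{Z^j_t\}$ from that time on. Since $\sum r_j<\infty$, the mapping $S$ has the required regularity, and \eqref{eq:Y} is its selection.

Let $y$ be an adapted \cadlag\ selection and $t$ a disclosure time of level $j$. We have $u_j^*y_t=r_j\xi_t$, so $|\Delta y_t|\ge r_j/\Lambda$ if $\xi_t$ differs from the sign of $u_j^*y_{t-}$, where zero has the sign $+1$. For fixed $j$, these $2^j$ events are independent and have probability $1/2$. If $\phi_j$ is the proportion of them that occur, then
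\[
v_p(y)\ge\sum_t|\Delta y_t|^p\ge\Lambda^{-p}\sum_j\phi_j.
\]
Here $E\phi_j=1/2$. In the second case, $\phi_j\to1/2$ almost surely, by Chebyshev's inequality and the Borel--Cantelli lemma.
\end{proof}

With an integral term, each coordinate can be made to carry several levels.

\begin{theorem}\label{thm:soft}
For all $d\ge1$ and $0<\beta\le1/2$, we have $K_p(d,\beta)\ge c\,d\log(1/\beta)$. If $p<2$, then $K_p(d,\beta)\ge c\,d\beta^{p-2}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:hard} with $h=\delta_S$ gives $K_p(d,\beta)\ge cd$, so we may assume that $\beta$ is smaller than a constant that depends on $p$. Given $L\ge1$ and an odd $n$, we use the levels $j\le dL$. We assign level $j$ to the coordinate $i(j):=\lceil j/L\rceil$ and let $u_j$ be the corresponding basis vector. The process \eqref{eq:Y} then takes values in
\[
S:=\prod_{i=1}^d[-s_i,s_i],\qquad s_i:=\sum_{j:\,i(j)=i}r_j.
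\]
For a disclosure time $t$ of level $j$, we write $i(t):=i(j)$ and note that
\[
q_t:=E[\xi_tY_t^{i(t)}]=r_j\gamma_n,
\]
where $\gamma_n$ is the expected absolute value of the average of $n$ independent signs. Comparing the second and the fourth moments gives $\gamma_n\ge(3n)^{-1/2}$.

Let $\mu$ be the counting measure of the disclosure times. At these times we set
\[
h_t(x):=q_t^{p-1}(s_{i(t)}-\xi_tx^{i(t)})+\delta_S(x),
\]
and at other times $h_t:=\delta_S$. This is a nonnegative optional convex normal integrand. We have $F(Y)=M-Q$, where
\[
Q:=\sum_tq_t^p=dLn\gamma_n^p\qquad\text{and}\qquad M:=\sum_tq_t^{p-1}s_{i(t)}\le C_12^{L/p}n^{1/2}Q.
\]
The inequality holds because $s_{i(j)}\le C2^{L/p}r_j$. If $y$ is an adapted \cadlag\ selection of $S$, then $E[\xi_ty_{t-}]=0$, so H\"older's inequality gives
\[
F(y)=M-\sum_tq_t^{p-1}E[\xi_t\Delta y_t^{i(t)}]\ge M-Q^{1-1/p}(Ev_p(y))^{1/p}.
\]
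Assume that $2C_1\beta2^{L/p}n^{1/2}\le1$. Then $(1+\beta)F(Y)\le M-Q/2$, and the first inequality in \eqref{eq:K} implies
\[
Ev_p(y)\ge2^{-p}Q\ge c\,dLn^{1-p/2}.
\]
Since $v_p(Y)\le C$, the first claim follows by taking $n=1$ and $L$ as large as allowed, and the second by taking $L=1$ and $n$ as large as allowed.
\end{proof}

\section{Continuous filtrations}\label{sec:cont}

In this section and the next, we assume that all martingales are continuous. The optional projection of a bounded continuous raw process is then continuous, as one sees from piecewise linear approximation and Doob's inequality. The conditional expectation of such a process given a $\sigma$-algebra is taken in the space of continuous functions.

We denote by $\nu_\eta(x)$ the largest number of nonoverlapping intervals over which the increment of $x$ has norm at least $\eta$, and we set
\[
\theta(\eta):=\eta^{p-2}\quad\text{if }p\ne2,\qquad\theta(\eta):=\eta^{-1}\quad\text{if }p=2.
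\]
The proof of the next lemma follows the interpolation approach to martingale variation of Pisier and Xu \cite{px88}. The constant does not depend on the dimension.

\begin{lemma}\label{lem:osc}
Let $X$ be a continuous raw process in a euclidean space with $|X|\le1$ and $\var(X)\le1$. For $0<\eta\le1$,
\[
\eta^pE[\nu_\eta(\op X)\mid\F_0]\le C\big(\theta(\eta)+E[\var(X)\mid\F_0]\big).
\]
\end{lemma}
\begin{proof}
We write $E_0$ for $E[\,\cdot\mid\F_0]$ and $v:=E_0\var(X)$. Let $\tau_0=0$ and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|\op X-\op X_{\tau_i}|=\eta/2$, or $T$ if there is no such time. If $\nu$ is the number of steps in which $\eta/2$ is reached, then $\nu_\eta(\op X)\le\nu$.

Let $X^0:=0$. For $j\ge1$, let $X^j$ be the step process that starts at $X_0$ and jumps to the current value of $X$ whenever their distance reaches $2^{-j}$. It has at most $2^{jp}\var(X)$ jumps. Thus $U:=X^j-X^{j-1}$ satisfies $|U|\le3\cdot2^{-j}$ and has total variation at most $C2^{j(p-1)}\var(X)$. With $x_i:=\op U_{\tau_i}$,
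\begin{align*}
E_0\sum_{i<k}|x_{i+1}-x_i|^2&=E_0\Big[|x_k|^2-|x_0|^2-2\sum_{i<k}x_i\cdot(U_{\tau_{i+1}}-U_{\tau_i})\Big]\\
&\le C4^{-j}(1+2^{jp}v).
\end{align*}
Let $J$ be the smallest integer with $2^{-J}\le\eta/8$. In each of the $\nu$ steps, $\op{(X^J)}$ moves by at least $\eta/4$, so Minkowski's inequality gives
\[
\eta(E_0\nu)^{1/2}\le C(1+v^{1/2}R),\qquad R:=\sum_{j=1}^J2^{j(p/2-1)}.
\]
Here $R^2\le C\eta^{2-p}$ if $p>2$, $R^2\le C/\eta$ if $p=2$, and $R\le C$ if $p<2$. Since $v\le1$, the claim follows.
\end{proof}

\begin{assumption}\label{ass:Y}
The raw process $Y$ is bounded and $\reals^n$-valued, and $A$ is a bounded continuous nondecreasing raw process with $A_0=0$ and
\[
|Y_t-Y_s|^p\le A_t-A_s\quad\forall\ s\le t.
\]
\end{assumption}

Under Assumption~\ref{ass:Y}, we use the notation
\[
m:=\op Y,\qquad\sigma:=\op{|Y-m|},\qquad a:=EA_T,\qquad b:=E|Y_0-m_0|^p.
\]
We say that $Y$ is {\em nondegenerate} if there is $\delta>0$ such that $E[|Y_\tau-m_\tau|\mid\F_T]\ge\delta$ for every stopping time $\tau\le T$. A {\em subdivision} is a nondecreasing sequence of stopping times that starts at $0$ and almost surely reaches $T$ in finitely many steps.

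The next lemma cuts time into {\em stages} on which the conditional law of $Y$ has a fixed location and scale.

\begin{lemma}\label{lem:stages}
Under Assumption~\ref{ass:Y}, let $Y$ be nondegenerate. There are a constant $\kappa\in(0,1/2]$ depending only on $p$, a subdivision $(T_k)$ and $\F_{T_k}$-measurable $z_k$ and $w_k$ with the following properties. On $\{T_k=T\}$, $w_k=0$. On $\{T_k<T\}$, $w_k\ge\delta$ and
\begin{gather}
\sigma_t\ge\kappa w_k/2\quad\text{and}\quad\op{|Y-z_k|}_t\le4w_k\qquad\forall\ t\in[T_k,T_{k+1}],\label{eq:st1}\\
E[A_{T_{k+1}}-A_{T_k}\mid\F_{T_{k+1}}]\le(2w_k)^p.\label{eq:st2}
\end{gather}
The process $z$ that equals $z_k$ on $[T_k,T_{k+1})$ satisfies
\begin{equation}\label{eq:st3}
E\var(z)+E\sum_kw_k^p\le C(a+b).
\end{equation}
\end{lemma}
\begin{proof}
We first construct a coarser subdivision. Let $\tau_0=0$. Given $\tau_i$, we define, for $t\ge\tau_i$,
\[
N^i_t:=E[|Y_{\tau_i}-m_{\tau_i}|\mid\F_t],\qquad\alpha^i_t:=\big(\op{(A-A_{\tau_i})}_t\big)^{1/p},
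\]
and we set
\[
\tau_{i+1}:=\inf\{t\ge\tau_i\mid\sigma_t\le\kappa N^i_t\ \text{ or }\ \alpha^i_t\ge N^i_t\}\wedge T.
\]
The triangle inequality and Jensen's inequality give, for $t\ge\tau_i$,
\begin{equation}\label{eq:tri}
\sigma_t/2\le\op{|Y-m_{\tau_i}|}_t\le N^i_t+\alpha^i_t,\qquad N^i_t\le\alpha^i_t+\sigma_t+|m_t-m_{\tau_i}|.
\end{equation}
Let $\alpha_i:=\alpha^i_{\tau_{i+1}}$ and note that $E\sum\alpha_i^p\le a$. Whichever of the two stopping conditions holds, \eqref{eq:tri} and $\kappa\le1/2$ imply
\begin{equation}\label{eq:sig}
\sigma_{\tau_{i+1}}\le4\alpha_i+2\kappa|m_{\tau_{i+1}}-m_{\tau_i}|\qquad\text{on }\{\tau_{i+1}<T\}.
\end{equation}

Let $X_i:=Y_{\tau_i}$ on $\{\tau_i<T\}$ and $X_i:=m_T$ otherwise. Since $E\sup_t|Y_t-m_0|^p\le C(a+b)$, both $E\var(X)$ and $E\sigma_T^p$ are at most $C(a+b)$. By Lemma~\ref{lem:typical} and \eqref{eq:sig}, the finite number $V_k:=E\var((m_{\tau_i})_{i\le k})$ satisfies
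\[
V_k\le C(a+b)+C\kappa^pV_k,
\]
where $C$ does not depend on $\kappa$. We fix $\kappa$ so that $C\kappa^p\le1/2$ and obtain $\sup_kV_k\le C(a+b)$. Combining this with \eqref{eq:tri}, \eqref{eq:sig} and the bound on $\sigma_T$, we get
\begin{equation}\label{eq:N}
E\sum_i\one_{\{\tau_i<T\}}(N^i_{\tau_{i+1}})^p\le C(a+b).
\end{equation}
Since $N^i\ge\delta$, this also shows that $(\tau_i)$ is a subdivision.

The stages are obtained by cutting each $[\tau_i,\tau_{i+1}]$ at the successive times when the continuous martingale $N^i$ has doubled or halved. There are finitely many such times. For a stage in this interval, we let $z_k:=m_{\tau_i}$ and $w_k:=N^i_{T_k}$. On the stage, $w_k/2\le N^i\le2w_k$, $\sigma\ge\kappa N^i$ and $\alpha^i\le N^i$, which gives \eqref{eq:st1} and \eqref{eq:st2}.

The expression $x^p-w^p-pw^{p-1}(x-w)$ is nonnegative, and it is at least $cw^p$ when $x\in\{w/2,2w\}$. We sum it over the stages in $[\tau_i,\tau_{i+1}]$ with $w=w_k$ and $x=N^i_{T_{k+1}}$. The linear terms have zero expectation, and the last stage has $w_k\le2N^i_{\tau_{i+1}}$. Thus the expected sum of $w_k^p$ over these stages is at most $CE[\one_{\{\tau_i<T\}}(N^i_{\tau_{i+1}})^p]$, and \eqref{eq:st3} follows from \eqref{eq:N}.
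\end{proof}

\section{Reduction of the dimension}\label{sec:dim}

We now fix $d$ and $0<\epsilon\le\epsilon_0/d$, where $\epsilon_0\le1/2$ is a small enough constant depending only on $p$. The next lemma cuts the stages into {\em phases} and replaces $Y$, on each phase, by a process in a hyperplane.

\begin{lemma}\label{lem:phases}
Under Assumption~\ref{ass:Y}, let $Y$ be nondegenerate and $1\le n\le d$. There is a subdivision $(\pi_l)$ and, for each $l$, there are an $\F_{\pi_l}$-measurable unit vector $e_l$, an $\F_{\pi_l}$-measurable $o_l\ge0$ and a raw process $Y^l$ on $[\pi_l,\pi_{l+1}]$ such that, with $\gamma:=Cd\epsilon$ and for $s\le t$ in that interval,
\begin{enumerate}
\item $Y^l_t=E[\rho^l_tY_t\mid\F_{\pi_{l+1}}]$, where $0\le\rho^l_t\le1+\gamma$ and $E[\rho^l_t\mid\F_{\pi_{l+1}}]=1$,
\item $e_l\cdot(Y^l_t-m_{\pi_l})=0$ and $|Y^l_t-m_{\pi_l}|\le o_l$,
\item $|Y^l_t-Y^l_s|^p\le(1+\gamma)E[A_t-A_s\mid\F_{\pi_{l+1}}]$.
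\end{enumerate}
Moreover, if $\bar m$ equals $m_{\pi_l}$ on $[\pi_l,\pi_{l+1})$, then
\begin{align}
E\sum_lo_l^p&\le C\big(a+\theta(\epsilon)(a+b)\big),\label{eq:ph1}\\
E\var(\bar m)&\le C\big(a\log(1/\epsilon)+(1+\theta(\epsilon))(a+b)\big).\label{eq:ph2}
\end{align}
\end{lemma}
\begin{proof}
We fix a stage of Lemma~\ref{lem:stages}, work on $\{T_k<T\}$, and write
\[
w:=w_k,\qquad X:=(Y-z_k)/w,\qquad\Delta A:=A_{T_{k+1}}-A_{T_k}.
\]
Let $u$ be the metric projection onto the ball of radius $5$ about the origin, and let
\[
\Phi:=(X,\ u(X),\ X\otimes u(X)),
\]
where matrices carry the Hilbert--Schmidt norm. The derivative of $u$ at $x$ has operator norm at most $\min\{1,5/|x|\}$, so $\Phi$ is a Lipschitz function of $X$ with an absolute constant. A phase that starts at $\pi$ ends at the first time $\pi'$ when
\[
|\op\Phi-\op\Phi_\pi|=\epsilon\qquad\text{or}\qquad\op{(A-A_\pi)}=(\epsilon w)^p,
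\]
or when the stage ends.

We first count the phases. On the stage, $\op\Phi$ is also the optional projection of $E[\Phi\mid\F_{T_{k+1}}]$. By \eqref{eq:st1} and \eqref{eq:st2}, the latter process is bounded by $C$ there, and its variation is at most $CE[\Delta A\mid\F_{T_{k+1}}]/w^p\le C$. Let $\nu_\eta$ be the oscillation count of $\op\Phi$ on the stage. Lemma~\ref{lem:osc}, applied in the filtration $(\F_{(t\vee T_k)\wedge T_{k+1}})$, gives
\begin{equation}\label{eq:count}
E[(\eta w)^p\nu_\eta]\le CE[\theta(\eta)w^p+\Delta A]\qquad\forall\ \eta\in(0,1].
\end{equation}
At most $\nu_\epsilon$ phases end by the first condition. The expected sum of $(\epsilon w)^p$ over those that end by the second is at most $E\Delta A$. Thus the number $\ell$ of phases in the stage satisfies
\begin{equation}\label{eq:ell}
E[(\epsilon w)^p\ell]\le CE[\theta(\epsilon)w^p+\Delta A].
\end{equation}
In particular, the phases of all stages form a subdivision. Below we get $o_l=C\epsilon w$, so \eqref{eq:ph1} follows from \eqref{eq:ell} and \eqref{eq:st3}.

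On the stage, $|\bar m-z_k|\le4w$. Sorting the increments by their size gives
\[
\var(\bar m;[T_k,T_{k+1}))\le(\epsilon w)^p\ell+C\sum_\eta(\eta w)^p\nu_\eta,
\]
where $\eta$ runs over the numbers $2^j\epsilon\le1$, $j\ge0$. There are at most $C\log(1/\epsilon)$ of them, and $\sum_\eta\theta(\eta)\le C(1+\theta(\epsilon))$. Now \eqref{eq:ph2} follows from \eqref{eq:count}, \eqref{eq:ell}, \eqref{eq:st3} and Lemma~\ref{lem:glue} with $\bar x=z$.

Next we find a wide direction for a phase $[\pi,\pi']$. Let $x_0:=\op X_\pi$, so that $|x_0|\le4$, and let $\Sigma$ be the conditional covariance matrix of $X_\pi$ and $u(X_\pi)$ given $\F_\pi$. The mapping $u$ is monotone, and it is the identity within distance one from $x_0$. Therefore
\[
(x-x_0)\cdot(u(x)-u(x_0))\ge|x-x_0|\min\{|x-x_0|,1\}\ge\frac\kappa4\Big(|x-x_0|-\frac\kappa4\Big).
\]
By \eqref{eq:st1}, the trace of $\Sigma$ is thus at least $\kappa^2/16$. Let $i$ be the first index at which the diagonal of $\Sigma$ is largest, and let $v$ be the conditional covariance of the vector $X_\pi$ and the coordinate $u^i(X_\pi)$ given $\F_\pi$. Then $|v|\ge c/d$, and we set $e:=v/|v|$.

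For $t\in[\pi,\pi']$, we define
\begin{gather*}
\bar X_t:=E[X_t\mid\F_{\pi'}],\qquad\zeta_t:=u^i(X_t)-E[u^i(X_t)\mid\F_{\pi'}],\\
v_t:=E[\zeta_tX_t\mid\F_{\pi'}].
\end{gather*}
The two stopping conditions imply $|E[\Phi_t\mid\F_{\pi'}]-\op\Phi_\pi|\le C\epsilon$. The vectors $v_t$ and $v$ are obtained from $E[\Phi_t\mid\F_{\pi'}]$ and $\op\Phi_\pi$ by the same quadratic mapping, which is $C$-Lipschitz on the relevant bounded set. With $\alpha(s,t):=E[A_t-A_s\mid\F_{\pi'}]^{1/p}/w$, we thus have
\begin{gather*}
|\bar X_t-x_0|+|v_t-v|\le C\epsilon,\\
|\bar X_t-\bar X_s|\le\alpha(s,t),\qquad|v_t-v_s|\le C\alpha(s,t).
\end{gather*}
When $\epsilon_0$ is small, $e\cdot v_t\ge c/d$ and $|v_t/(e\cdot v_t)-e|\le Cd\epsilon$. The projection $\Pi_t$ onto $e^\perp$ along $v_t$ then has norm at most $1+Cd\epsilon$. Let
\[
\lambda_t:=-\frac{e\cdot(\bar X_t-x_0)}{e\cdot v_t},\qquad\rho_t:=1+\lambda_t\zeta_t,\qquad X'_t:=\bar X_t+\lambda_tv_t.
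\]
We have $|\lambda_t|\le Cd\epsilon$, $|\zeta_t|\le10$ and $X'_t=E[\rho_tX_t\mid\F_{\pi'}]$. Thus $Y^l:=z_k+wX'$ has property~1. Since $X'_t-x_0=\Pi_t(\bar X_t-x_0)$, it has property~2 with $o_l=C\epsilon w$. Finally, $X'_t-X'_s\in e^\perp$ and $\Pi_tv_t=0$, so
\[
|X'_t-X'_s|=\big|\Pi_t\big(\bar X_t-\bar X_s+\lambda_s(v_t-v_s)\big)\big|\le(1+Cd\epsilon)^2\alpha(s,t),
\]
which gives property~3. On $\{\pi_l=T\}$, we take $Y^l=m_T$, $\rho^l=1$, $o_l=0$ and any fixed $e_l$.
\end{proof}

With $\gamma$ as in Lemma~\ref{lem:phases}, $\theta:=\theta(\epsilon)$ and a large enough $C$, we define $L_0=M_0=0$ and
\begin{equation}\label{eq:rec}
\begin{split}
L_n&:=(1+\gamma)L_{n-1}+C\big(\log(1/\epsilon)+(1+\theta)(1+M_{n-1})\big),\\
M_n&:=C\big(1+\theta(1+M_{n-1})\big).
\end{split}
\end{equation}

\begin{theorem}\label{thm:cont}
Under Assumption~\ref{ass:Y}, let $n\le d$ and $\delta>0$. There is an adapted right-continuous process $y$ on $[0,T)$ such that
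\[
E\var(y)\le L_na+M_nb+\delta
\]
and, for every $t<T$, there is a random variable $\rho_t$ with
\[
0\le\rho_t\le(1+\gamma)^n,\qquad E[\rho_t\mid\F_t]=1,\qquad|y_t-E[\rho_tY_t\mid\F_t]|\le\delta.
\]
\end{theorem}
\begin{proof}
We use induction on $n$, over all stochastic bases with continuous martingales. The case $n=0$ is trivial. Let $n\ge1$ and $\delta'>0$.

We may assume that $Y$ is nondegenerate. Indeed, adjoin an independent symmetric sign to $\F$, but not to the filtration, and add $\delta'$ times this sign to the first coordinate of $Y$. The new process is nondegenerate, $A$ and $m$ do not change, and $b^{1/p}$ grows by at most $\delta'$. A solution for the new process is a solution for $Y$, up to errors that vanish with $\delta'$, once $\rho_t$ is averaged over the sign.

We apply Lemma~\ref{lem:phases}. For each $l$, we extend $Y^l-m_{\pi_l}$ to $[0,T]$ by its values at the ends of the phase, and we identify $e_l^\perp$ with $\reals^{n-1}$ by an $\F_{\pi_l}$-measurable isometry. All martingales of $(\F_{t\vee\pi_l})$ are continuous. By property~3, the resulting process satisfies Assumption~\ref{ass:Y} in this filtration with
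\[
A^l_t:=(1+\gamma)E[A_{(t\vee\pi_l)\wedge\pi_{l+1}}-A_{\pi_l}\mid\F_{\pi_{l+1}}].
\]
Its constants $a_l$ and $b_l$ satisfy
\[
\sum_la_l\le(1+\gamma)a\qquad\text{and}\qquad\sum_lb_l\le2^pE\sum_lo_l^p.
\]
Let $y^l$ and $\tilde\rho^l_t$ be given by the induction hypothesis with the tolerance $2^{-l}\delta'$. On the event $\{\pi_l\le t<\pi_{l+1}\}\in\F_t$, we define
\[
y_t:=m_{\pi_l}+y^l_t\qquad\text{and}\qquad\rho_t:=\rho^l_t\,E[\tilde\rho^l_t\mid\F_{\pi_{l+1}}].
\]
The process $y$ is adapted and right-continuous. On the same event, property~1 and the tower property give $E[\rho_t\mid\F_t]=1$ and $E[\rho_tY_t\mid\F_t]=E[\tilde\rho^l_tY^l_t\mid\F_t]$. Thus $\rho_t$ has the required properties.

By property~2 and right-continuity, $|y-\bar m|\le o_l+2^{-l}\delta'$ on $[\pi_l,\pi_{l+1})$. Lemma~\ref{lem:glue} now gives, up to terms that vanish with $\delta'$,
\[
E\var(y)\le(1+\gamma)L_{n-1}a+C(1+M_{n-1})E\sum_lo_l^p+CE\var(\bar m).
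\]
Substituting \eqref{eq:ph1} and \eqref{eq:ph2} yields the constants \eqref{eq:rec}.
\end{proof}

\section{Jensen's inequality with controlled variation}\label{sec:main}

We return to an arbitrary stochastic base and prove the main results. The first one provides a substitute for the optional projection. The same process serves for all integrands, including those of the left limits that appear in the functional $\hat F$ of \cite{pt18}.

\begin{theorem}\label{thm:jensen}
For $1<p<\infty$, $d\ge1$ and $0<\beta\le1/2$, there is a finite $K$, depending only on $p$, $d$ and $\beta$, with the following property. For every raw $\reals^d$-valued \cadlag\ process $Y$ with $Ev_p(Y)<\infty$, there is an adapted \cadlag\ process $y$ such that $Ev_p(y)\le KEv_p(Y)$ and
\begin{equation}\label{eq:jensen}
h(y)\le(1+\beta)\op{[h(Y)]},\qquad\tilde h(y_-)\le(1+\beta)\pp{[\tilde h(Y_-)]}
\end{equation}
up to evanescence, whenever $h$ is an optional and $\tilde h$ a predictable nonnegative convex normal integrand. One may take
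\begin{enumerate}
\item $K=Cd\log(d/\beta)$ if $p>2$,
\item $K=C\beta^{p-2}$ if $p<2$ and $d=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\epsilon=c\beta/d^2$ with $c$ so small that $\gamma\le\beta/(2d)$. Then $(1+\gamma)^d\le1+\beta$. We will prove the theorem with $K=CL_d$. If $p>2$, a small $c$ also gives $C\theta\le1/2$ in \eqref{eq:rec}. Then $(M_n)$ is bounded by a constant depending only on $p$, so $L_d\le Cd\log(1/\epsilon)$. If $p<2$, then $L_1\le C\epsilon^{p-2}$. This gives the stated values of $K$.

Consider first finite $\sigma$-algebras $\G_0\subseteq\dots\subseteq\G_k$ and $\G_k$-measurable $Y_0,\dots,Y_k$, with $v_p$ of a sequence computed after prefixing a zero. We claim that, for every $\delta>0$, there is an adapted sequence $\hat y$ with $Ev_p(\hat y)\le CL_dEv_p(Y)+\delta$ and
\begin{equation}\label{eq:disc}
g(\hat y_i)\le(1+\beta)E[g(Y_i)\mid\G_i]+\delta\operatorname{Lip}(g)
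\end{equation}
for every nonnegative convex Lipschitz function $g$.

We realize the model on the Wiener space with horizon $k+2$. The atom of $\G_i$ is drawn with the correct transition probabilities by using the Brownian increment over $[i,i+1]$. Then $\G_i$ is contained in the Brownian $\sigma$-algebra at time $i+1$, and the latter is conditionally independent of $\G_k$ given $\G_i$. Let $\bar Y$ interpolate linearly the values $0,Y_0,\dots,Y_k,Y_k$ at the times $0,\dots,k+2$, and let $A$ be $3^{p-1}$ times the linear interpolation of the running variation of this sequence. Assumption~\ref{ass:Y} holds with $a=3^{p-1}Ev_p(Y)$ and $b=0$. Let $\bar y$ be given by Theorem~\ref{thm:cont} with a small tolerance, which also bounds $|\bar y_0|$. By conditional independence, $\hat y_i:=E[\bar y_{i+1}\mid\G_k]$ is $\G_i$-measurable. Jensen's inequality, applied to $v_p$ and to $g$, proves the claim.

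For the general case, let $\{g_1,g_2,\dots\}$ be dense in the nonnegative convex Lipschitz functions for the norm $\sup_x|g(x)|/(1+|x|^p)$. Such a sequence exists since $p>1$ and $C_0(\reals^d)$ is separable. Let $\mathbb T_k$ be the grid of mesh $2^{-k}T$. We choose finite $\sigma$-algebras $\G^k_t\subseteq\F_t$, increasing in $t\in\mathbb T_k$, such that
\[
\big\|E[g_j(Y_t)\mid\G^k_t]-E[g_j(Y_t)\mid\F_t]\big\|_{L^1}\le1/k\qquad\forall\ j\le k,\ t\in\mathbb T_k.
\]
We apply the claim, with $\delta=1/k$, to the sequence $E[Y_t\mid\G^k_T]$, $t\in\mathbb T_k$. By Jensen's inequality, its conclusions remain true with $Y$ in place of this sequence. The resulting variables $\hat y^k_t$ are bounded in $L^p$, so, along a subsequence, they converge weakly to an $\F_t$-measurable $\hat y_t$ for every $t\in\mathbb T:=\bigcup\mathbb T_k$. Continuous convex functions on $L^p$ are weakly lower semicontinuous. Therefore the expected $p$-variation of $(\hat y_t)_{t\in\mathbb T}$ is at most $KEv_p(Y)$, and
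\[
g_j(\hat y_t)\le(1+\beta)\op{[g_j(Y)]}_t\qquad\forall\ j,\ \forall\ t\in\mathbb T
\]
almost surely. Let $y_T:=\hat y_T$ and, for $t<T$, let $y_t$ be the right limit of $\hat y$ along $\mathbb T$. Then $y$ is adapted and \cadlag, and $Ev_p(y)\le KEv_p(Y)$. The optional projection of a \cadlag\ process $U$ with integrable supremum is \cadlag\ with $(\op U)_-=\pp{(U_-)}$; see \cite[Theorem~VI.47]{dm82} and \cite[Lemma~4]{pp18}. Thus \eqref{eq:jensen} holds for each $g_j$.

It remains to pass to a general $h$. There is nothing to prove on the optional set where $h\equiv+\infty$. Elsewhere, $h^k(x):=\inf_{x'}\{h(x')+k|x-x'|\}$ is an optional nonnegative convex Lipschitz integrand, and $h^k$ increases to $h$. For $\eta>0$, there is a partition into optional sets $O_j$ such that $|h^k(x)-g_j(x)|\le\eta(1+|x|^p)$ for all $x$ on $O_j$. Optional projection commutes with multiplication by $\one_{O_j}$, so
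\[
h^k(y)\le(1+\beta)\op{[h(Y)]}+\eta\big(1+|y|^p+2\op{[1+|Y|^p]}\big).
\]
We let $\eta\to0$ and then $k\to\infty$. The argument for $\tilde h$ is the same.
\end{proof}

Applying \eqref{eq:jensen} to $h$ and to $\delta_S$, and recalling that $\mu$ is optional, we get $F(y)\le(1+\beta)F(Y)$. Together with Theorem~\ref{thm:soft}, this gives the second main result.

\begin{theorem}\label{thm:main}
For $1<p<\infty$, $d\ge1$ and $0<\beta\le1/2$,
\[
c\,d\log(1/\beta)\le K_p(d,\beta)<\infty.
\]
If $p>2$, then $K_p(d,\beta)\le C\,d\log(d/\beta)$, so $K_p(d,\beta)$ has the order $d\log(1/\beta)$ uniformly in $d$ and $\beta\le1/d$. If $p<2$, then $K_p(d,\beta)\ge c\,d\beta^{p-2}$, and $K_p(1,\beta)$ has the order $\beta^{p-2}$.
\end{theorem}

\section{Applications}\label{sec:app}

Let $D$ be the Skorokhod space of $\reals^d$-valued \cadlag\ functions, and let $V^p\subset D$ consist of those with finite $p$-variation. This is a Borel set, since $v_p$ may be computed from countably many times. Let
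\[
f(\omega,x):=\int h(x)d\mu+\delta_{D(S)(\omega)}(x),
\]
where $D(S)(\omega)$ is the set of \cadlag\ selections of $S(\omega)$. By \cite[Lemma~5 and Theorem~7]{pt18}, $f$ is jointly measurable on $\Omega\times D$.

The space $\V^p$ of adapted \cadlag\ processes with $Ev_p(y)<\infty$ does not contain all bounded adapted \cadlag\ processes, so it is not covered by \cite{pt18}. Expectation and minimization can nevertheless be interchanged on it.

\begin{corollary}\label{cor:inter}
If $F(Y^0)+Ev_p(Y^0)<\infty$ for some raw \cadlag\ process $Y^0$, then
\[
\inf_{y\in\V^p}F(y)=E\inf_{x\in V^p}f(x).
\]
\end{corollary}
\begin{proof}
The inequality $\ge$ is clear. By the measurable projection and selection theorems \cite[III.44--45]{dm78}, $\inf_{V^p}f$ is measurable and, for $\eta>0$, there is a raw $V^p$-valued $Y$ with $f(Y)\le\inf_{V^p}f+\eta$. Let $Y^k$ equal $Y$ on $\{v_p(Y)\le k\}$ and $Y^0$ elsewhere. Then $Ev_p(Y^k)<\infty$ and $F(Y^k)\to F(Y)$. By Theorem~\ref{thm:jensen}, $\inf_{\V^p}F\le(1+\beta)F(Y^k)$ for all $k$ and $\beta$.
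\end{proof}

For hard constraints, no integrability is needed. In the currency market model of \cite[Section~8]{pt18}, for example, the next result says that the existence of an adapted selection of finite $p$-variation, normalized by a num\'eraire, can be checked scenario by scenario.

\begin{corollary}\label{cor:sel}
For a separable Banach space $X$ and $1<p<\infty$, the following are equivalent.
\begin{enumerate}
\item $X$ is finite-dimensional.
\item On every stochastic base, an optional closed convex-valued mapping to $X$ has an adapted \cadlag\ selection of finite $p$-variation whenever almost every path of the mapping has a \cadlag\ selection of finite $p$-variation.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:hard}, 2 implies 1. For the converse, we may take $X=\reals^d$. Measurable selection gives a raw selection $Y$ with paths in $V^p$. Under an equivalent probability measure, $Ev_p(Y)<\infty$, and Theorem~\ref{thm:jensen} applies with $h=\delta_S$.
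\end{proof}

We end with a deterministic consequence. A {\em chasing rule} assigns to each finite sequence $s=(S_1,\dots,S_k)$ of nonempty closed convex sets in $\reals^d$ a point of $S_k$. Applied to the initial segments of $s$, it produces a selection $y(s)$ of $s$. We denote by $\opt(s)$ the smallest $p$-variation of a selection of $s$, all selections starting from the origin.

\begin{corollary}\label{cor:chase}
For $1<p<\infty$ and $d\ge1$, there are a finite $K$ and a chasing rule with $v_p(y(s))\le K\opt(s)$ for all $s$. Every such $K$ is at least $cd$. If $p>2$, one may take $K=Cd\log(2d)$.
\end{corollary}
\begin{proof}
For the lower bound, we present the values of the mapping in Theorem~\ref{thm:hard} at the disclosure times. Then $\opt\le C$ surely, while the proof of that theorem gives $Ev_p(y)\ge d/2$ for every rule.

Let $K\ge1$ be as in Theorem~\ref{thm:jensen} with $\beta=1/2$. Take finitely many sequences, padded by copies of $\reals^d$ to a common length. Any probability on them defines a finite stochastic base, so the theorem gives a rule with $E[v_p(y(s))-K\opt(s)]\le0$. The rules for this family form a closed convex subset of a euclidean space, the functions $v_p(y(s))$ are convex on it, and their maximum is coercive. By the minimax theorem, a single rule satisfies $v_p(y(s))\le K\opt(s)$ for every $s$ in the family. If the family contains the initial segments of its members, the point assigned to each $s$ lies in the ball of radius $(K\opt(s))^{1/p}$. Tychonoff's theorem thus gives a rule for all sequences.
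\end{proof}

\end{document}
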